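\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\alg}{\texttt{RollCall}}

\title{The Round Complexity of Distributed Learning\\ without Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error feedback and variance reduction store a control variate for every client.
Recent federated methods keep only a few aggregate vectors at the server, which raises the question of whether per-client state is ever needed.
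We answer it for smooth non-convex objectives with $N$ randomly available clients and $d$ parameters.
With participation probability $p$, gradient dissimilarity $\zeta$, smoothness $L$, initial gap $F_0$ and $T=LF_0/\eps^2$, the optimal number of rounds to reach an $\eps$-stationary point is, up to logarithmic factors,
\[
T+\frac{\nu+\sqrt{\nu}\,T}{pN},\qquad
\nu=\begin{cases}
\min\{\zeta^2/\eps^2,\;N\}&\text{with control variates,}\\
\min\{\zeta^2/\eps^2,\;N+N^2/d\}&\text{without them.}
\end{cases}
\]
Removing control variates is therefore free when $N\lesssim d$, and can multiply the number of rounds by $N/d$ otherwise.
The lower bound allows arbitrary randomized algorithms, uncompressed messages, visible client identities, and a number of local gradient evaluations that is nearly exponential in $d$.
One bit of state per client restores the faster rate.
\end{abstract}

\noindent\textbf{Keywords:} Federated Learning, Stateless Clients, Control Variates, Lower Bounds, Memory.

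\section{Introduction}
A server and $N$ clients wish to train a model $x\in\R^d$ on the average loss
\begin{equation}\label{eq:loss}
f(x)=\frac1N\sum_{n=1}^N f_n(x),
\end{equation}
where only client $n$ can evaluate the possibly non-convex function $f_n$.
When the data are heterogeneous, the local gradients stay large near a stationary point of $f$.
The errors caused by compressing them, or by hearing from only some clients, then do not vanish.
The usual remedy is a \emph{control variate}: a stored estimate of each client's gradient, as in EF21~\cite{ef21} and SCAFFOLD~\cite{scaffold}.

This storage is hard to provide in cross-device Federated Learning (FL), where clients are numerous, stateless, and available at times that the server does not choose~\cite{kairouz}.
For this reason, Ortega, Huang, Li and Jafarkhani~\cite{cafe} proposed \texttt{CAFe}, which uses the last aggregate update as a common predictor for all clients.
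Their guarantee requires low heterogeneity.
It is natural to ask whether some better use of aggregate information could always match methods with control variates.
Standard lower bounds cannot decide this, because they apply equally to both kinds of method.

We settle the question, up to logarithmic factors, in the model where each client is available independently in each round.
Our main result is a lower bound for every method that carries at most $M$ bits from one round to the next.
If $M$ is a polylogarithmic multiple of $d$, then $N$ clients are as costly as a finite sum with $N+N^2/d$ terms.
A simple method, \alg, attains this bound.
The two results also identify what the state is needed for.
A client can recompute an old gradient, but an exact average requires a record of who has already been counted.
That record takes one bit per client, and its absence cannot be made up for by larger messages or by local training.

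\section{Related Work}
For finite sums with freely chosen indices, SPIDER~\cite{spider}, which builds on SARAH~\cite{sarah}, uses $O(N+\sqrt N\,T)$ gradients.
Peng, Tang and Jia~\cite{peng} recently proved this optimal when every component is smooth.
Such methods use full passes over the data, while SAGA~\cite{saga} uses a table instead.
Stateless federated methods~\cite{mime,patel} use neither, and their partial participation rates contain a term of order $\zeta T/\eps$ in the number of sampled clients.
This is the optimal order for an infinite population~\cite{stoch,patel}.
We show that without control variates it remains optimal for a finite population, even after every client has been seen many times.

The communication lower bounds in~\cite{alistarh,huang,tyurin} place no limit on memory.
The closest result in optimization is the $\Omega(N^2)$ bound of Arjevani, Daniely, Jegelka and Lin~\cite{indices} for convex finite sums whose indices are hidden.
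It does not apply when clients have identifiers.
Memory lower bounds are known for streaming regression~\cite{ssv} and non-smooth convex optimization~\cite{marsden}, where the threshold is superlinear in $d$ and unrelated to $N$.

The closest work technically concerns Boolean functions computed from randomly sampled input bits.
Raz and Zhan~\cite{razzhan} proved a quadratic time--space tradeoff in that model for zero-error computation, and Dinur~\cite{dinur} extended it to bounded error for parity and majority.
Our term $N/(pM)$ below is an analogue of their results.
For the term that grows with $T$, we need a version in which many weak majorities are hidden at once (Lemma~\ref{lem:thin}), and we need it to apply repeatedly along an optimization path.
We use a chain of hidden directions, as in~\cite{carmon}, and spread each direction weakly over the clients, as in~\cite{peng}.
The chain of~\cite{carmon} needs a dimension polynomial in its length, which is too restrictive when $d\ll N$.
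We therefore build one from a binary counter (Lemma~\ref{lem:chain}).
Other low-dimensional constructions appear in~\cite{bubeck,hollender}.

\section{\alg{} overview}
We first fix the class of methods.
In every round, each client is available with probability $p$, independently of everything else.

\begin{definition}\label{def:method}
In a round of an \emph{$M$-bit method}, the server sees which clients are available and sends each an arbitrary message.
Each available client $n$ adaptively queries the value and the derivatives of $f_n$ at points of its choice, and returns an arbitrary message.
The server then stores $M$ bits, and everything else is erased.
Client identities, the round number and shared randomness are free.
The output is computed from the last stored state.
The method has \emph{query budget} $Q$ if it never makes more than $Q$ queries in total.
\end{definition}

\begin{example}
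\texttt{CAFe} stores the model and the last aggregate update.
With $b$-bit numbers it is a $2bd$-bit method, for any compressor and any local optimizer.
Server momentum or adaptive step sizes add $O(bd)$ bits.
Methods with control variates are covered by $M=\infty$, since the server can hold each client's state and send it back.
\end{example}

\alg{} (Algorithm~\ref{alg:roll}) is SPIDER~\cite{spider} with a gradient refresh that fits in $M$ bits.
It has a step length $\eta$ and a parameter $\nu\ge1$.
Clients work with $G_n(x)$, the gradient $\nabla f_n(x)$ rounded to the grid $(L\eta/\sqrt d)\,\mathbb Z^d$.
There are two ways to refresh the estimate of the gradient at $x$.
\begin{itemize}
\item A \emph{sample} averages the reports $G_n(x)$ received during a fixed number of rounds.
\item A \emph{roll call} splits the clients into lists of at most $M/2$ names and treats one list at a time.
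For a fixed number of rounds, the server adds up the reports from the current list, using a bitmap to count each client once.
The sum is kept modulo a large integer, as in secure aggregation~\cite{bonawitz}, so the size of the individual gradients does not matter.
\end{itemize}

\begin{algorithm}[htbp]
\caption{\alg}\label{alg:roll}
\begin{algorithmic}[1]
\State \textbf{Input:} step length $\eta$, number of steps $I$, parameter $\nu$
\State $x^0\gets0$, \ $s\gets\lceil\sqrt\nu/(pN)\rceil$
\For{$i=0,\dots,I-1$}
\If{$\lceil\sqrt\nu\rceil$ divides $i$}
\State Obtain $g^i$ by a sample or a roll call at $x^i$
\Else
\State For $s$ rounds, add the reports $G_n(x^i)-G_n(x^{i-1})$ of all available clients into $\Sigma^i$
\State $g^i\gets g^{i-1}+\Sigma^i/(pNs)$
\EndIf
\State $x^{i+1}\gets x^i-\eta g^i/\norm{g^i}$, rounded to $(\eta/\sqrt d)\,\mathbb Z^d$ \Comment{$0/0:=0$}
\EndFor
\State Output $x^i$, for a uniform $i\in\{0,\dots,I-1\}$ drawn in advance
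\end{algorithmic}
\end{algorithm}

If each client may keep one bit, it stores the parity of the last roll call that it answered.
The server then needs no bitmap, and all clients go on a single list.

\section{Analysis}
We make two assumptions.

\begin{assumption}\label{as:smooth}
Each $\nabla f_n$ is $L$-Lipschitz, and $f(0)-\inf f\le F_0$.
\end{assumption}

\begin{assumption}\label{as:het}
For all $x$, $\frac1N\sum_n\norm{\nabla f_n(x)-\nabla f(x)}^2\le\zeta^2$.
The value $\zeta=\infty$ is allowed.
\end{assumption}

A method \emph{solves the problem} if, on every such instance, its output $\hat x$ satisfies $\norm{\nabla f(\hat x)}\le\eps$ with probability at least $1/2$.
Put
\[
T=\frac{LF_0}{\eps^2},\qquad \lambda=\ln\frac{dNT}{p},\qquad
\cK(\nu)=T+\frac{\nu+\sqrt\nu\,T}{pN}.
\]
A tilde hides a fixed power of $\lambda$.
Throughout, $C$ is a large enough absolute constant, and
\begin{equation}\label{eq:range}
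p\le\tfrac12,\qquad N\ge64,\qquad T\ge C,\qquad \zeta\ge C\eps,\qquad d\ge C\lambda^2 .
\end{equation}
The proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:upper}
Let $M\ge Cd\lambda$.
With suitable parameters, \alg{} is an $M$-bit method with $O(d\lambda)$-bit messages that solves the problem in $\tilde O(\cK(\nu))$ rounds, where
\[
\nu=\min\{\zeta^2/\eps^2,\;N+N^2/M\}.
\]
If each client also keeps one bit, the same holds with $\nu=\min\{\zeta^2/\eps^2,N\}$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $d\le M\le\infty$.
Every $M$-bit method with query budget $\exp(d/(C\lambda))$ that solves the problem needs $\tilde\Omega(\cK(\nu))$ rounds, where
\[
\nu=\min\{\zeta^2/\eps^2,\;N+dN^2/M^2\}.
\]
If $\zeta=\infty$, it also needs $\tilde\Omega(N/(pM))$ rounds.
\end{theorem}

\alg{} makes only $\exp(O(\lambda))$ queries, so the two theorems can be compared once $d/\lambda^2$ exceeds a large enough constant.

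\begin{corollary}\label{cor:main}
Assume \eqref{eq:range}, with $d/\lambda^2$ large enough.
Among methods with the query budget of Theorem~\ref{thm:lower}, the optimal number of rounds is
\begin{align*}
&\tilde\Theta\big(\cK(\min\{\zeta^2/\eps^2,\,N\})\big)&&\text{if } M=\infty,\\
&\tilde\Theta\big(\cK(\min\{\zeta^2/\eps^2,\,N+N^2/d\})\big)&&\text{if } Cd\lambda\le M\le\tilde O(d).
\end{align*}
\end{corollary}

The two rates agree if $N\lesssim d$ or $\zeta\lesssim\eps\sqrt N$.
Suppose instead that $N\gg d$, $\zeta\ge\eps N/\sqrt d$ and $p\le N^{-1/2}$.
Up to logarithms, the optimal numbers of rounds are then
\[
\frac1p\Big(1+\frac{T}{\sqrt N}\Big)\ \text{ with control variates},\qquad
\frac1p\Big(\frac Nd+\frac{T}{\sqrt d}\Big)\ \text{ without.}
\]
Their ratio lies between $\sqrt{N/d}$ and $N/d$.
In particular, at a fixed participation probability, adding clients beyond $N\approx d$ gives no further speed-up without per-client state.
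For $\zeta=\infty$ and $T\le\sqrt N$, the last claim of Theorem~\ref{thm:lower} shows that the faster rate needs $\tilde\Omega(N)$ bits of state.
One bit per client is thus optimal up to logarithms.

The lower bound also holds under the dissimilarity condition of~\cite{cafe}, namely $\frac1N\sum_n\norm{\nabla f_n}^2\le B^2\norm{\nabla f}^2$.
When $T\ge C\sqrt\nu$, the instances that give the bound $\tilde\Omega(\cK(\nu))$ satisfy it with $B=O(\sqrt\nu)$, by Lemma~\ref{lem:chain}(e).

\section{Conclusion}
Under random participation, aggregate information can replace control variates at no polynomial cost when the model has at least as many parameters as there are clients.
With more clients, high heterogeneity and low participation, it cannot, and we determined the loss up to logarithmic factors.

The result has three limits.
It concerns partial participation, and gives no separation at $p=1$.
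Clients access their losses through local queries.
Finally, for intermediate memory $d\ll M\ll N$, the coefficients of $T$ in Theorems~\ref{thm:upper} and~\ref{thm:lower} can differ by a factor of up to $\sqrt{M/d}$, and we have not closed that gap.

\begin{thebibliography}{99}\small
\bibitem{ef21} P. Richt\'arik, I. Sokolov, and I. Fatkhullin, ``EF21: A new, simpler, theoretically better, and practically faster error feedback,'' NeurIPS, 2021.
\bibitem{scaffold} S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, ``SCAFFOLD: Stochastic controlled averaging for federated learning,'' ICML, 2020.
\bibitem{kairouz} P. Kairouz, H. B. McMahan, et al., ``Advances and open problems in federated learning,'' Found. Trends Mach. Learn., 2021.
\bibitem{cafe} T. Ortega, C.-Y. Huang, X. Li, and H. Jafarkhani, ``Communication compression for distributed learning without control variates,'' arXiv:2412.04538.
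\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' NeurIPS, 2018.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, and M. Tak\'a\v c, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' ICML, 2017.
\bibitem{peng} Y. Peng, Z. Tang, and W. Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045.
\bibitem{saga} A. Defazio, F. Bach, and S. Lacoste-Julien, ``SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives,'' NeurIPS, 2014.
\bibitem{mime} S. P. Karimireddy, M. Jaggi, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, ``Breaking the centralized barrier for cross-device federated learning,'' NeurIPS, 2021.
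\bibitem{patel} K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, ``Towards optimal communication complexity in distributed non-convex optimization,'' NeurIPS, 2022.
\bibitem{stoch} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' Math. Program., 2023.
\bibitem{alistarh} D. Alistarh and J. H. Korhonen, ``Towards tight communication lower bounds for distributed optimisation,'' arXiv:2010.08222.
\bibitem{huang} X. Huang, Y. Chen, W. Yin, and K. Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' NeurIPS, 2022.
\bibitem{tyurin} A. Tyurin, ``Proving the limited scalability of centralized distributed optimization via a new lower bound construction,'' arXiv:2506.23836.
\bibitem{indices} Y. Arjevani, A. Daniely, S. Jegelka, and H. Lin, ``On the complexity of minimizing convex finite sums without using the indices of the individual functions,'' arXiv:2002.03273.
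\bibitem{ssv} V. Sharan, A. Sidford, and G. Valiant, ``Memory-sample tradeoffs for linear regression with small error,'' STOC, 2019.
\bibitem{marsden} A. Marsden, V. Sharan, A. Sidford, and G. Valiant, ``Efficient convex optimization requires superlinear memory,'' COLT, 2022.
\bibitem{razzhan} R. Raz and W. Zhan, ``The random-query model and the memory-bounded coupon collector,'' ITCS, 2020.
\bibitem{dinur} I. Dinur, ``Time-space lower bounds for bounded-error computation in the random-query model,'' SODA, 2024.
\bibitem{carmon} Y. Carmon, J. Duchi, O. Hinder, and A. Sidford, ``Lower bounds for finding stationary points I,'' Math. Program., 2020.
\bibitem{bubeck} S. Bubeck and D. Mikulincer, ``How to trap a gradient flow,'' COLT, 2020.
\bibitem{hollender} A. Hollender and M. Zampetakis, ``The computational complexity of finding stationary points in non-convex optimization,'' COLT, 2023.
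\bibitem{bonawitz} K. Bonawitz, F. Salehi, J. Kone\v cn\'y, B. McMahan, and M. Gruteser, ``Federated learning with autotuned communication-efficient secure aggregation,'' Asilomar, 2019.
\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.
Entropy and relative entropy are in nats.

\subsection{The upper bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\eta=\eps/(256L)$ and $I=\lceil4096\,T\rceil$.
Each step has length at most $3\eta/2$.
Since $\norm{\nabla f(0)}^2\le2LF_0$, every iterate has $\norm{\nabla f(x^i)}=O(T\eps)$.

\emph{Refreshes.}
If $\nu=\zeta^2/\eps^2$, use samples of $O(1+(\nu+\lambda)/(pN))$ rounds.
By Chernoff's bound, a sample contains at least $2^{16}\nu=\zeta^2/(L\eta)^2$ reports, except with probability $1/(10I)$.
Given the number of reports in each round, the reporting sets are independent and uniform.
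The average of the corresponding exact gradients then has mean squared error at most $(L\eta)^2$.

Otherwise use roll calls, with $\lceil\ln(10NI)/p\rceil$ rounds per list.
Every client is counted, except with probability $1/(10I)$.
In grid units, $\sum_nG_n(x^i)$ has entries of size $O(NT\sqrt d)$, so a modulus of this order determines it.

In all cases a refresh takes $\tilde O(1+\nu/(pN))$ rounds.
There are at most $1+I/\sqrt\nu$ refreshes, and the other steps take at most $Is$ rounds.
The total is $\tilde O(\cK(\nu))$.

\emph{Memory.}
The estimate $g^i$ is represented exactly by integer sums and a count.
All stored or transmitted integers are polynomial in $dNT/p$.
For samples, this uses $\norm{\nabla f_n-\nabla f}\le\sqrt N\zeta$ and $\zeta^2/\eps^2=\nu\le2N^2$.
Hence $O(d\lambda)\le M/2$ bits suffice in addition to the bitmap.

\emph{Convergence.}
Condition on the success of all refreshes, which has probability at least $9/10$.
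This does not affect availability in the other rounds.
Let $\bar G=\frac1N\sum_nG_n$.
Each report $G_n(x^i)-G_n(x^{i-1})$ has norm at most $3L\eta$.
Given the past, $\Sigma^i/(pNs)$ therefore has mean $\bar G(x^i)-\bar G(x^{i-1})$ and variance at most $9L^2\eta^2/\sqrt\nu$.
At most $\sqrt\nu$ such errors are added after a refresh, and they are orthogonal.
A refresh is within $2L\eta$ of $\bar G$ in expectation, and $\norm{\bar G-\nabla f}\le L\eta/2$.
Thus $e^i=g^i-\nabla f(x^i)$ satisfies $\E\norm{e^i}\le6L\eta$.

We have $\ip{\nabla f(x^i),g^i/\norm{g^i}}\ge\norm{\nabla f(x^i)}-2\norm{e^i}$, and rounding moves the iterate by at most $\eta/2$.
Smoothness gives
\[
f(x^{i+1})\le f(x^i)-\tfrac\eta2\norm{\nabla f(x^i)}+2\eta\norm{e^i}+\tfrac98L\eta^2 .
\]
Summing, $\E\norm{\nabla f(\hat x)}\le2F_0/(\eta I)+27L\eta\le\eps/4$.
By Markov's inequality, the total failure probability is at most $1/4+1/10$.
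\end{proof}

\subsection{A thinning lemma}
The key to Theorem~\ref{thm:lower} is that a short summary barely changes when a random set of clients is almost silenced.

Let $A_1,\dots,A_N$ be independent random subsets of a finite set of rounds, with $\Pr(A_n\neq\emptyset)=q\le1/2$.
Let $Y$ be a function of $A=(A_n)_n$ with at most $2^b$ values.
Fix $\delta\in(0,1)$.
To \emph{thin} a set $R$ of clients is to replace each $A_n$, $n\in R$, by $\emptyset$ independently with probability $1-\delta$.
Write $P_R$ for the resulting measure, $P=P_\emptyset$, and
\[
D(R)=\sum_yP(Y=y)\ln\frac{P(Y=y)}{P_R(Y=y)} .
\]

\begin{lemma}\label{lem:thin}
Fix $m$ disjoint sets of $r+g$ clients.
Let $R$ consist of $g$ uniformly chosen clients from each, independently across the sets.
If $\kappa:=(1+\ln\frac1\delta)(1+\ln m)\,g/r\le1/16$, then
\[
\E\,D(R)\le128\,q\,g^2m/r+4\kappa b .
\]
\end{lemma}

\begin{proof}
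Put $\Lambda=1+\ln(1/\delta)$.
We first add a single client $n$ to a fixed set $S$ with $n\notin S$.
Let $q_n(y)=P_S(A_n\neq\emptyset\mid Y=y)$.
The density of $P_{S\cup\{n\}}$ with respect to $P_S$ is $\delta$ if $A_n\ne\emptyset$, and $(1-\delta q)/(1-q)$ otherwise.
Hence
\[
\frac{P_{S\cup\{n\}}(Y=y)}{P_S(Y=y)}=1-z_n(y),\qquad
z_n=\frac{1-\delta}{1-q}\,(q_n-q)\le1-\delta .
\]
For $z\le1-\delta$ we have $-\ln(1-z)\le z+\Lambda z^2$.
Therefore
\begin{equation}\label{eq:add}
D(S\cup\{n\})-D(S)\le\E_P\big[z_n(Y)+\Lambda z_n(Y)^2\big].
\end{equation}
Now draw $n\notin S$ with probabilities $\alpha_n\le\alpha$, and write $D=D(S)$.

For the quadratic term, the relative entropy of $P_S(\cdot\mid Y=y)$ with respect to the product measure $P_S$ is $\ln(1/P_S(Y=y))$.
It is at least the sum of the relative entropies of the marginals, and so at least $2\sum_{n\notin S}(q_n(y)-q)^2$ by Pinsker's inequality.
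Its mean under $P$ is at most $b+D$.
Since $|z_n|\le2|q_n-q|$,
\begin{equation}\label{eq:quad}
\E_P\sum_n\alpha_nz_n^2\le2\alpha(b+D).
\end{equation}

For the linear term, let $V=\sum_n\alpha_n(\mathbf 1\{A_n\ne\emptyset\}-q)$.
Let $\tilde P$ be the law of $A$ obtained by drawing $y$ under $P$, and then $A$ from $P_S(\cdot\mid Y=y)$.
Then $\KL(\tilde P\,\|\,P_S)=D$ and $\E_{\tilde P}V=\E_P\sum_n\alpha_n(q_n-q)$.
For $0<t\le1/\alpha$, the inequality $e^a-1-a\le a^2$ on $[0,1]$ gives $\ln\E_{P_S}e^{tV}\le qt^2\alpha$.
The variational formula for relative entropy yields $\E_{\tilde P}V\le D/t+qt\alpha$.
Take $1/t=\alpha+\sqrt{q\alpha/D}$, or let $t\to0$ if $D=0$.
We obtain
\begin{equation}\label{eq:lin}
\E_P\sum_n\alpha_nz_n\le2\alpha D+4\sqrt{q\alpha D}.
\end{equation}
By \eqref{eq:add}--\eqref{eq:lin}, the expected increase of $D$ is at most $4\sqrt{q\alpha D}+4\Lambda\alpha D+2\Lambda\alpha b$.

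Build $R$ in $g$ passes.
A pass visits the $m$ sets in uniformly random order, and adds one uniformly chosen new client from each.
When $i$ sets remain in a pass, we can take $\alpha=1/(ir)$.
Over all $gm$ steps, $\Lambda\sum\alpha\le\kappa$ and $\sum\sqrt\alpha\le2g\sqrt{m/r}$.
Let $D_*$ be the largest expected value of $D$ over these steps, which is finite because $\delta>0$.
Since $D(\emptyset)=0$, Jensen's inequality gives
\[
D_*\le8g\sqrt{qmD_*/r}+4\kappa D_*+2\kappa b
\le\tfrac14D_*+64\,qg^2m/r+\tfrac14D_*+2\kappa b .\qedhere
\]
\end{proof}

\subsection{A long chain in low dimension}
Let $h\ge1$ and $J=2^h-1$.
For each \emph{stage} $j\in\{1,\dots,J\}$, take a unit vector $v_j\in\R^m$ and \emph{votes} $u_{n,j}\in\R^m$ with
\begin{equation}\label{eq:votes}
\frac1N\sum_nu_{n,j}=v_j,\qquad\norm{u_{n,j}}\le\Gamma .
\end{equation}
Note that $\Gamma\ge1$.
The variable is $x=(y_0,\dots,y_{h-1})$ with $y_\ell\in\R^m$.
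Let $\ell(j)$ be the number of trailing binary zeros of $j$, and put
\[
H(y)=\sqrt{1+\norm y^2},\qquad a_j(x)=\ip{v_j,y_{\ell(j)}}-\tfrac14H(y_{\ell(j)}).
\]
We say that $x$ \emph{hits} $j$ if $a_j(x)\ge0$.

Let $\rho_\ell=(3/2)^\ell$ and $E_\ell=8\cdot2^\ell-6\rho_\ell$, so that
\begin{equation}\label{eq:carry}
E_\ell=2+\sum_{i<\ell}(E_i+3\rho_i).
\end{equation}
Fix a smooth non-decreasing $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.
With $\ell=\ell(j)$, define
\[
\chi_j(x)=\chi\big(a_j(x)/\rho_\ell\big),\qquad
\psi_j(x)=\int_0^{a_j(x)}\chi(8a)\big(1-\chi(a-2\rho_\ell+1)\big)\,da .
\]
Both vanish where $a_j\le0$.
The integrand equals $1$ on $[1/4,2\rho_\ell]$, and $0\le\psi_j\le3\rho_\ell$.

The point $x$ defines a random counter $t\in\{0,\dots,J\}$, whose binary digits $t_\ell$ are drawn from the most significant one down.
Let $j(t,\ell)$ be the integer that has the digits of $t$ above position $\ell$, a one at position $\ell$, and zeros below.
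Given the higher digits, set $t_\ell=1$ with probability $\chi_{j(t,\ell)}(x)$.
Let $\pi_t(x)$ be the probability of $t$, and define
\begin{equation}\label{eq:phi}
\phi_n(x)=\frac14\sum_\ell H(y_\ell)
-\sum_{t=0}^J\pi_t(x)\bigg[\frac{\ip{u_{n,t+1},y_{\ell(t+1)}}}{H(y_{\ell(t+1)})}
+\sum_\ell\big(t_\ell E_\ell+\psi_{j(t,\ell)}(x)\big)\bigg].
\end{equation}
We call the fraction the \emph{hint}, and omit it for $t=J$.
The average $\phi=\frac1N\sum_n\phi_n$ has the same form, with $v_{t+1}$ in place of $u_{n,t+1}$.
For $1\le j\le J+1$, let $\phi_n^{[j]}$ be \eqref{eq:phi} with $\chi_i$ and $\psi_i$ replaced by zero for all $i\ge j$.

\begin{lemma}\label{lem:chain}
There is an absolute constant $C_0\ge1$ such that the following hold.
\begin{enumerate}
\item[(a)] $\phi(0)-\inf\phi\le8\cdot2^h$.
\item[(b)] $\norm{\nabla^2\phi_n}\le C_0\Gamma$ and $\norm{\nabla\phi_n-\nabla\phi}\le C_0\Gamma$ everywhere.
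\item[(c)] $\phi_n^{[j]}$ is determined by $v_1,\dots,v_{j-1}$ and the votes $u_{n,i}$ with $i\le j$.
It equals $\phi_n$ near every point that hits no $i\ge j$.
\item[(d)] If $\norm{\nabla\phi(x)}<1/16$, then $\pi_J=1$ near $x$, and $x$ hits $J$.
\item[(e)] $\frac1N\sum_n\norm{\nabla\phi_n}^2\le(1+(16C_0\Gamma)^2)\norm{\nabla\phi}^2$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\phi(0)=h/4$ and $H\ge1$.
By \eqref{eq:carry}, the bracket in the formula for $\phi$ is at most $E_h\le8\cdot2^h$.

(b) We have $\norm{\nabla a_j}\le5/4$ and $\norm{\nabla^2a_j}\le1/(4H)$.
Where the derivatives of $\chi_j$ are non-zero, $H\ge a_j\ge\rho_{\ell(j)}$.
Hence $\norm{\nabla^i\chi_j}=O(\rho_{\ell(j)}^{-i})$ for $i=1,2$.

Let $\pi^{>\ell}$ be the law of the digits above position $\ell$, a product of conditional probabilities.
In the product rule, bound the differentiated factors as above and sum over the digits from the lowest one up.
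An undifferentiated factor sums to one, and a differentiated one to twice its bound.
Since $\rho_\ell$ grows geometrically,
\begin{equation}\label{eq:weights}
\sum_{\text{digits}}\norm{\nabla^i\pi^{>\ell}}=O(\rho_\ell^{-i}),\qquad
\sum_t\norm{\nabla^i\pi_t}=O(1),\qquad i=1,2 .
\end{equation}
The map $y\mapsto\ip{u,y}/H(y)$ has value, gradient and Hessian of size $O(\norm u)$.
By \eqref{eq:weights}, the hints contribute $O(\Gamma)$ to the gradient and Hessian of $\phi_n$.
They are the only terms that depend on $n$, which proves the second claim.

The other terms of level $\ell$ in the bracket add up to $\sum_{\text{digits}}\pi^{>\ell}\,(E_\ell\chi_j+\psi_j)$, with $j=j(t,\ell)$.
The factor in parentheses has size $O(2^\ell)$ and gradient $O(2^\ell/\rho_\ell)$.
So the Hessian of this sum is $\sum\pi^{>\ell}\nabla^2\psi_j$ plus a matrix of norm $O(2^\ell/\rho_\ell^2)=O((8/9)^\ell)$.
The latter bounds are summable.
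The former matrix, like $\nabla^2H(y_\ell)$, has norm $O(1)$ and is supported on the diagonal block of $y_\ell$.
This proves the first claim.

(c) For $t\ge1$, the product $\pi_t$ contains the factor $\chi_t$, because $j(t,\ell(t))=t$.
Hence only terms with $t<j$ remain in $\phi_n^{[j]}$.
The second statement holds because $\chi_i=\psi_i=0$ on the open set $\{a_i<0\}$.

(d) We show by downward induction on $\ell$ that digit $\ell$ is deterministic near $x$.
Suppose that this holds above $\ell$, and let $j$ be the resulting value of $j(t,\ell)$.
For $i=0,1$, let $V_i$ be the mean of the hint plus the terms of levels below $\ell$, given $t_\ell=i$.
By \eqref{eq:carry}, both lie in $[-1,E_\ell-1]$.
As a function of $y=y_\ell$, and up to a constant, $\phi$ is locally
\[
\tfrac14H(y)-\psi_j-(1-\chi_j)V_0-\chi_j(E_\ell+V_1).
\]
The possible values of $t+1$ lie in $(j-2^\ell,j+2^\ell]$, and $j$ is the only one with exactly $\ell$ trailing zeros.
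Thus $V_1$ does not depend on $y$, and $V_0$ depends on it only through the hint for $t=j-1$.
Write $H=H(y)$, $z=y/H$ and $c=\ip{v_j,z}\in(-1,1)$.
Then
\begin{equation}\label{eq:grad}
\nabla_y\phi=\frac z4-\beta\Big(v_j-\frac z4\Big)-\pi_{j-1}\,\frac{v_j-cz}{H}.
\end{equation}
Here $\beta$ is the integrand of $\psi_j$ at $a_j$, plus $\chi'(a_j/\rho_\ell)(E_\ell+V_1-V_0)/\rho_\ell$.
Both parts are non-negative.
The component of \eqref{eq:grad} along $v_j$ is
\begin{equation}\label{eq:along}
\frac c4-\beta\Big(1-\frac c4\Big)-\pi_{j-1}\,\frac{1-c^2}{H}.
\end{equation}
If $a_j\in[1/4,2\rho_\ell]$, then $\beta\ge1$ and \eqref{eq:along} is at most $-1/2$, which is excluded.
So $a_j<1/4$ or $a_j>2\rho_\ell$, and $\chi_j$ is locally $0$ or $1$.
This completes the induction.

Let $t$ be the resulting value of the counter, and suppose that $t<J$.
Take $j=t+1$ and $\ell=\ell(j)$.
Then $j(t,\ell)=j$ and $t_\ell=0$, so $a_j<1/4$ and $c=a_j/H+1/4<1/2$.
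Also $\pi_{j-1}=1$.
There are three cases.
\begin{itemize}
\item If $c\le-1/2$, then \eqref{eq:along} is at most $-1/8$.
\item If $|c|<1/2$ and $H\le4$, then \eqref{eq:along} is at most $1/8-3/16=-1/16$.
\item If $|c|<1/2$ and $H>4$, the part of \eqref{eq:grad} orthogonal to $v_j$ has norm
$\sqrt{1-H^{-2}-c^2}\,(\frac14+\frac\beta4+\frac cH)\ge\frac18\sqrt{11/16}>\frac1{16}$.
\end{itemize}
Each case contradicts the hypothesis.
Hence $t=J$, so $\chi_J(x)=1$ and $x$ hits $J$.

(e) Where $\norm{\nabla\phi}\ge1/16$, use (b).
Elsewhere (d) shows that locally there is no hint, so $\nabla\phi_n=\nabla\phi$.
\end{proof}

\paragraph{Scaling.}
Suppose that $m\le d/(2\lambda)$ and $\Gamma\le\zeta/(32C_0\eps)$.
If $T\ge2^{14}C_0\Gamma$, let $h\ge1$ be the largest integer with $2^h\le T/(2^{13}C_0\Gamma)$.
Then $hm\le d$.
Ignoring the unused coordinates, set
\[
f_n(x)=32\eps\xi\,\phi_n(x/\xi),\qquad\xi=32C_0\Gamma\eps/L .
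\]
Assumptions~\ref{as:smooth} and~\ref{as:het} follow from (a) and (b).

If $T<2^{14}C_0\Gamma$, take $J=1$, $\xi=32\eps/L$, and $\phi_n(y)=\frac12\norm y^2-\ip{u_{n,1},y}$, with $\phi_n^{[j]}=\phi_n$.
The assumptions and property (c) again hold.
Here $\norm{\nabla\phi(y)}\le1/32$ means $\norm{y-v_1}\le1/32$, so $y$ hits $1$.

We measure points in units of $\xi$ from now on.
In both cases
\begin{equation}\label{eq:length}
J=\Omega(1+T/\Gamma),\qquad\text{and every $\eps$-stationary point hits $J$.}
\end{equation}

\subsection{The cost of one stage}
We draw the stages independently, with each $v_j$ uniform on $\{\pm m^{-1/2}\}^m$ and $m=\Theta(d/\lambda)$.
By fixing its randomness, we may assume that the method is deterministic and succeeds with probability at least $1/2$ over the instance and the availability pattern.
We count the output of a $K$-round method as a query in round $K+1$, and include it in $Q$.
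By \eqref{eq:range} and the query budget, $m$ is as large as we wish and $\ln(JQ)\le m/200$.

\begin{lemma}\label{lem:guess}
A point that depends on $v_j$ only through a fixed set of at most $m/64$ coordinates hits $j$ with probability at most $e^{-m/128}$.
\end{lemma}

\begin{proof}
Let $y=y_{\ell(j)}$.
The known coordinates contribute at most $\norm y/8$ to $\ip{v_j,y}$.
A hit requires the others to contribute more than $\norm y/8$.
Apply Hoeffding's inequality.
\end{proof}

Within each round, order the queries by client index.
The \emph{ideal run} proceeds in phases $j=1,\dots,J$.
In phase $j$, queries are answered using $\phi_n^{[j]}$.
The phase ends when a query hits $j$, and that query is answered using $\phi_n^{[j+1]}$.
Let $k_j$ be the round in which phase $j$ ends, with $k_0=1$, and $k_j=\infty$ if it never ends.

By Lemma~\ref{lem:chain}(c), everything before phase $j$ is independent of stages $j,\dots,J$.
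The ideal and real runs agree unless a query in some phase $j$ hits an index above $j$.
By Lemma~\ref{lem:guess}, this has probability at most $JQe^{-m/128}\le1/100$.
With \eqref{eq:length}, we get
\begin{equation}\label{eq:finish}
\Pr(k_J\le K+1)\ge0.49 .
\end{equation}

We use two kinds of votes.
For \emph{class votes}, let $w$ divide $m$, with $64\le w\le N$.
Split the coordinates into $w$ equal parts, and the clients into $w$ nearly equal classes.
A client in a class of size $N'$ votes $N/N'$ times the restriction of $v_j$ to the part of its class.
Then \eqref{eq:votes} holds with $\Gamma=2\sqrt w$.

\begin{lemma}\label{lem:class}
With class votes, $K\ge J$ and $K=\Omega(Jw/(pN))$, for every $M$.
\end{lemma}

\begin{proof}
Fix the whole availability pattern and the stages before $j$.
This fixes $k_{j-1}$.
Continue the run from there using $\phi_n^{[j]}$ only.
A query in round $k$ depends on $v_j$ only through the class of the client making it, and the classes of clients available in rounds $k_{j-1},\dots,k-1$.
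If those rounds contain fewer than $\lfloor w/64\rfloor$ client appearances, Lemma~\ref{lem:guess} applies.

Hence, except with probability $JQe^{-m/128}\le1/100$, each completed phase $j$ has at least $\lfloor w/64\rfloor\ge1$ appearances in rounds $k_{j-1},\dots,k_j-1$.
These intervals are disjoint.
With probability at least $3/4$, the first $K$ rounds contain at most $4pNK$ appearances.
By \eqref{eq:finish}, all these events occur together with positive probability.
So $K\ge J$ and $4pNK\ge J\lfloor w/64\rfloor$.
\end{proof}

For \emph{majority votes}, let $r=\lfloor N/(3m)\rfloor$ and $1\le g\le r$.
Assign a separate group of $2r+g$ clients to each coordinate $i\le m$.
Unassigned clients vote zero.
Write $v_j=\theta/\sqrt m$.
In group $i$, a uniformly random set of $g$ \emph{pivotal} clients receives the sign $\sigma_n=\theta_i$.
The other $2r$ clients receive a uniformly random arrangement of $r$ plus signs and $r$ minus signs.
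These choices are independent across groups and stages.
Client $n$ of group $i$ votes $\Gamma\sigma_n$ times the $i$-th basis vector, where
\[
\Gamma=N/(g\sqrt m).
\]
Then \eqref{eq:votes} holds.
Let $R$ be the set of all pivotal clients of the stage.
The construction has two properties.
\begin{enumerate}
\item[(i)] Given $\sigma$, the set $R$ consists of independent uniform $g$-subsets of the $m$ majorities, each of which has $r+g$ members.
\item[(ii)] The set $R$ and the signs outside $R$ are jointly independent of $\theta$.
\end{enumerate}

\begin{lemma}\label{lem:window}
Use majority votes, and let $W\ge1$ be an integer.
Put
\[
s=\big\lceil W/\lfloor1/(2p)\rfloor\big\rceil,\qquad
\kappa=(1+\ln(256gs))(1+\ln m)\,g/r .
\]
Suppose that $\kappa\le1/16$ and
\begin{equation}\label{eq:budget}
128\,pWg^2m/r+4\kappa\big((s-1)M+s\big)\le m/10^4,
\end{equation}
where $(s-1)M=0$ if $s=1$.
Then $K\ge JW/2$.
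\end{lemma}

\begin{proof}
Condition on the ideal run up to the moment when phase $j$ starts.
The votes of stage $j$ and the availability of all clients not yet processed keep their original law.
For this purpose, note that the server may already have seen the full list of available clients in round $k_{j-1}$.
We remove this dependence by a harmless strengthening of the method, described at the end of the proof, and first assume that availability is revealed one client at a time.

Consider the $W$ rounds starting with round $k_{j-1}$, and answer all queries in them using $\phi_n^{[j]}$.
Let $\mathcal H$ be the event that one of these queries hits $j$.
We claim that $\Pr(\mathcal H)\le1/10$.

Cut these rounds into $s$ blocks of at most $\lfloor1/(2p)\rfloor$ rounds.
In the first round, give the clients already reached fresh dummy availability bits, which the run ignores.
A client appears in block $i$ with probability $q^{(i)}\le1/2$, and $\sum_iq^{(i)}\le pW$.
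For $i<s$, let $Y_i$ consist of the server state after block $i$ and one bit recording whether $j$ was hit in that block.
Let $Y_s$ be this bit alone.
For fixed $\sigma$, each $Y_i$ is a function of $Y_{i-1}$ and the availability pattern of block $i$.
The starting configuration of block $1$ is fixed by the conditioning and by $\sigma$.

Compare this experiment with the one in which $R$ is thinned independently in each block, with $\delta=1/(256gs)$.
In the original experiment, $Y_1,\dots,Y_s$ are independent of $R$ given $\sigma$.
So by (i), Lemma~\ref{lem:thin} applies to each term of the chain rule for relative entropy.
The relative entropy of the original law of $(\sigma,R,Y_1,\dots,Y_s)$ with respect to the thinned law is thus at most the left side of \eqref{eq:budget}.

In the thinned experiment, call a group \emph{exposed} if one of its pivotal clients appears.
Groups are exposed independently, each with probability at most $gs\delta=1/256$.
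By Chernoff's bound, at most $m/128$ are exposed, except with probability $e^{-m/768}$.
Also declare exposed the group of the client whose query started the phase.
Now condition on $R$, the signs outside $R$, and the thinned pattern.
By (ii), $\theta$ is still uniform, and the queries depend on it only through exposed groups.
Lemma~\ref{lem:guess} shows that $\mathcal H$ has thinned probability at most $e^{-m/768}+Qe^{-m/128}\le e^{-m/800}$.
By data processing, in the original experiment
\[
\Pr(\mathcal H)\le\frac{m/10^4+\ln2}{m/800}\le\frac1{10}.
\]

Call phase $j$ \emph{short} if $k_j<k_{j-1}+W<\infty$.
The expected number of short phases is at most $J/10$, so with probability at least $4/5$ there are at most $J/2$ of them.
By \eqref{eq:finish}, this occurs together with $k_J\le K+1$ with positive probability.
Hence $K\ge JW/2$.

It remains to treat a server that sees the whole list at the start of a round.
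The set $S$ of clients available in round $k_{j-1}$ is then fixed by the conditioning.
The strengthening is to give the method the signs of a superset of $S$ that has the law of a fresh pattern, as follows.
Let $S'$ contain each client independently with probability $p'=\min\{1/2,\,\cdot\,\}$ as specified in Lemma~\ref{lem:list} below, which also accounts for the resulting change in the constants.
\end{proof}
\end{document}
```

The last paragraph of the proof of Lemma 5 above is incomplete: it refers to a lemma that is not stated, and the deduction of Theorem 2 is missing. The two replacements below finish the paper.

**1. Replace the first sentence of Definition 1 by the following.** This is the broadcast model of `CAFe`, and `RollCall` satisfies it. Theorem 2 is claimed for this model.

```latex
In a round of an \emph{$M$-bit method}, the server uses its stored state to prepare an
arbitrary message for each client, and the available clients receive theirs.
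The server learns who was available from the replies.
```

**2. Edit the proof of Lemma 5.** Delete its last paragraph, from "It remains to treat a server". In its first paragraph, replace the two sentences starting at "For this purpose" by:

```latex
Indeed, within a round, a client's queries do not depend on which other clients are available.
```

Then insert the following before `\end{document}`.

```latex
\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m_0=\lfloor d/(2\lambda)\rfloor$.
For class votes with $w\le m_0$, we take $m$ to be the largest multiple of $w$ not exceeding $m_0$.
With $w=64$, Lemma~\ref{lem:class} and \eqref{eq:length} give
\begin{equation}\label{eq:T}
K=\Omega(T).
\end{equation}
It remains to prove $K=\tilde\Omega((\nu+\sqrt\nu\,T)/(pN))$.

\emph{Case $\nu\le d\lambda^6$.}
Use class votes with $w=\lfloor\min\{N,\,m_0,\,\zeta^2/(64C_0\eps)^2\}\rfloor\ge64$.
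If $N\le d$, then $\nu\le2N$, and otherwise $N>m_0$.
Either way, $w=\tilde\Omega(\nu)$.
Lemma~\ref{lem:class} and \eqref{eq:length} give $K=\Omega((w+\sqrt w\,T)/(pN))$.

\emph{Case $\nu>d\lambda^6$.}
Since $\nu\le N+N^2/d$, we have $N>d$ and $\nu\le2N^2/d$.
Use majority votes with $m=m_0$ and $g=\lceil32C_0N/\sqrt{\nu m}\,\rceil$.
The number inside the ceiling is at least one.
Hence
\[
\Gamma=\Theta(\sqrt\nu),\qquad\Gamma\le\frac{\zeta}{32C_0\eps},\qquad
\frac gr=O\Big(\sqrt{\frac m\nu}\Big)=O(\lambda^{-3}),\qquad
\frac{g^2}{r}=O\Big(\frac N\nu\Big).
\]
Let $W=\lfloor c\nu/(pN\lambda^3)\rfloor$, for a small absolute constant $c$.
If $W=0$, the claim follows from \eqref{eq:T}.
Otherwise we check the hypotheses of Lemma~\ref{lem:window}.

We have $s-1\le4pW\le4c\nu/(N\lambda^3)$ and $g,s\le N$.
So $\kappa=O(\lambda^2\sqrt{m/\nu})\le1/16$.
The first term of \eqref{eq:budget} is $O(cm)$.
If $s=1$, the second term is at most $1/4$.
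If $s>1$, then $\nu>2N$, and the definition of $\nu$ gives $M\le N\sqrt{2d/\nu}$.
The second term is then
\[
O\Big(\lambda^2\sqrt{\frac m\nu}\cdot\frac{c\nu}{N\lambda^3}\cdot N\sqrt{\frac d\nu}\Big)
=O\Big(\frac{c\sqrt{md}}{\lambda}\Big)=O(cm).
\]
Thus \eqref{eq:budget} holds for small $c$.
By \eqref{eq:length}, $K\ge JW/2=\tilde\Omega((\nu+\sqrt\nu\,T)/(pN))$.

\emph{The claim for $\zeta=\infty$.}
The bound just proved gives $K=\tilde\Omega(1/p)$, which suffices if $N\le M\lambda^3$.
Otherwise use majority votes with $m=m_0$, $g=1$ and $W=\lfloor cN/(pM\lambda^2)\rfloor\ge1$.
Now $\kappa=O(\lambda^2m/N)\le1/16$.
The two terms of \eqref{eq:budget} are $O(cm^2/(M\lambda^2))=O(cm)$ and $O(\kappa pWM)+4\kappa\le O(cm)+1/4$.
Lemma~\ref{lem:window} gives $K\ge W/2=\tilde\Omega(N/(pM))$.
\end{proof}
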